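\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}

\title{Sharp Duality Gaps for Optimal-Transport-Regularized Divergences:\\ Application to Adversarial Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Birrell and Ebrahimi proved a dual formula for distributionally robust optimization (DRO) over neighborhoods of an optimal-transport-regularized divergence $D^c$, assuming that $D$ is convex and that the loss is bounded on one side. We strengthen the conclusion of this theorem and remove its hypotheses. First, we consider adversaries that produce only one weighted adversarial sample for each of $n$ data points. For the KL and $\alpha$-divergences with bounded loss and cost, they reach the dual value up to an error of order $n^{-2}\log n$, integrated over the neighborhood size. This follows from a weak-type estimate of order $n^{-2}$, a form of which holds for unbounded costs and arbitrary baseline distributions. No continuity of the loss or cost is needed, and both rates are sharp for KL. Without reweighting, the sharp rate is $n^{-1}$. Second, for arbitrary $D$ and arbitrary Borel losses and costs, we show that the dual formula holds up to a shift of the radius by a constant $\Delta$ that depends only on $D(\cdot\|P)$. For information divergences this constant is optimal. For empirical baselines we give a geometric condition, weaker than convexity, that is necessary and sufficient for $\Delta=0$.
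\end{abstract}

\section{Introduction}
Many adversarial training methods minimize the largest expected loss over a neighborhood of a baseline distribution $P$. Birrell and Ebrahimi \cite{BE} build these neighborhoods from a divergence $D$ and the optimal transport (OT) cost $C$ of a cost function $c$ on a Polish space $\Z$:
\begin{align}\label{eq:Dc}
D^c(Q\|P)\coloneqq\inf_{\eta\in\mathcal P(\Z)}\{D(\eta\|P)+C(\eta,Q)\}\,,\qquad
C(\eta,Q)\coloneqq\inf_{\pi:\pi_1=\eta,\pi_2=Q}E_\pi[c]\,.
\end{align}
The adversary thus reweights $P$ and then transports the result. For a loss $\Ls$, a radius $\epsilon>0$ and a penalty $\kappa\geq0$, put
\begin{align}\label{eq:V}
V_\kappa(\epsilon)\coloneqq\sup_{Q:D^c(Q\|P)\leq\epsilon}\{E_Q[\Ls]-\kappa D^c(Q\|P)\}\,,\qquad
\Ls^c_\lambda(z)\coloneqq\sup_{\tilde z\in\Z}\{\Ls(\tilde z)-\lambda c(z,\tilde z)\}\,,
\end{align}
and write $V=V_0$. The main theorem of \cite{BE} (Theorem 4.21 there) is the identity
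\begin{align}\label{eq:BE}
V_\kappa(\epsilon)=\inf_{\lambda>0}\Big\{\lambda\epsilon+\sup_{\eta:D(\eta\|P)<\infty}\{E_\eta[\Ls^c_{\lambda+\kappa}]-(\lambda+\kappa)D(\eta\|P)\}\Big\}\,.
\end{align}
It assumes that $D(\cdot\|P)$ is convex and vanishes at $P$, that $c$ is lower semicontinuous (LSC) and vanishes on the diagonal, and that $\Ls$ is bounded above or below with $\Ls^-\in L^1(P)$.

This leaves two questions. The distributions in \eqref{eq:V} may split a data point among several destinations, whereas the $ARMOR_D$ training methods of \cite{BE} construct one weighted adversarial sample per data point. How much of the dual value can such an adversary realize? And what remains of \eqref{eq:BE} when its hypotheses, convexity in particular, are dropped?

{\bf Main Results:} A {\bf deterministic adversary} is a pair $(\eta,T)$, where $\eta\in\mathcal P(\Z)$ and $T:\Z\to\Z$ is Borel. Its {\bf level} is $E_\eta[\Ls\circ T]$ and its {\bf budget} is $D(\eta\|P)+\int c(z,Tz)\eta(dz)$. Let $M(\epsilon)\leq V(\epsilon)$ be the supremum of the levels that can be reached with budget at most $\epsilon$.

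Suppose, for instance, that $D=KL$, $0\leq\Ls\leq1$, $0\leq c\leq K$, and $P$ is uniform on $n>2e^K$ points. We prove that
\begin{align}\label{eq:headline}
\int_0^\infty\big(V(\epsilon)-M(\epsilon)\big)\,d\epsilon\leq144\,e^{2K}\,\frac{1+\log n}{n^2}\,.
\end{align}
We also give an example with $K=1$ in which the integral is at least $\log n/(128n^2)$, and in which it equals $1/(2n)$ if reweighting is forbidden. Reweighting therefore gains a factor of $n$, up to a logarithm that cannot be removed.

For the second question, we define a number $\Delta\in[0,\infty]$ in terms of $D(\cdot\|P)$ alone and show that the dual value $U_\kappa$, defined in \eqref{eq:U} below, satisfies
\begin{align}\label{eq:sandwich}
V_\kappa(\epsilon)\leq U_\kappa(\epsilon)\leq V_\kappa(\epsilon+\Delta)+\kappa\Delta
\end{align}
for all Borel losses and costs. Convexity implies $\Delta=0$, and this recovers \eqref{eq:BE}. For information divergences no smaller shift is valid.

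Section \ref{sec:overview} explains these results informally, and Section \ref{sec:examples} gives the examples that show their sharpness. Precise statements and proofs are in Section \ref{sec:proofs}, with one proof deferred to Appendix \ref{app}.

\subsection{Comparison with Related DRO Results}
1) For pure OT neighborhoods, duality was proved in \cite{BM,GK}, and for general measurable losses and costs in \cite{ZYG}. Blanchet, Kuhn, Li and Ta\c{s}kesen \cite{BKLT} combine transport and reweighting through conditional moment constraints. Chen and Roth \cite{CR} extend that duality to noncompact spaces and unbounded losses under repairability and tail conditions. These are results on convex problems, and the convex case of \eqref{eq:sandwich} overlaps with them. What is new here is the treatment of arbitrary $D$, with the optimal constant and a converse. We borrow the one-dimensional concavity argument of \cite{ZYG} and a gluing device of the kind used in \cite{BM}. Our estimates of $\Delta$ for nonconvex $f$-divergences follow the method of Aubin and Ekeland \cite{AE}.

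2) When a worst case over a Wasserstein ball about $n$ points exists, there is one that splits at most one data point \cite{GK}; see \cite{CFS} for a recent algorithm. For bounded losses, rounding that point costs $O(1/n)$. With both transport and reweighting, Yam and Lau \cite{YL} find the worst case for the $0$--$1$ loss, the KL divergence and quadratic cost, and their solution also splits tied samples. In \cite[Section 2.2]{BE} an unsplit worst case is derived formally, under smoothness assumptions. Section \ref{sec:ex1} shows that this formula can fail without them. The bounds of \cite{BS} concern sampling error, which is a different quantity. We know of no earlier general bound on $V-M$ of order smaller than $1/n$.

3) Rounding errors of second order are known for separable problems with a uniformly smooth coupling term \cite{Wang,Bon}; see also \cite{DX}. We share with these works the idea that smoothness cancels the first-order error. Here, however, the relevant smoothness degenerates with the variance of the worst-case loss, and a uniform $O(n^{-2})$ bound is false. Our main task is to bound how often this degeneration can occur.

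\section{OT-Regularized Divergences: Duality Gaps and Their Properties}\label{sec:overview}
We fix $P$ and abbreviate $D(\eta)\coloneqq D(\eta\|P)$. As in \cite{BE}, we use the convention $\infty-\infty\coloneqq-\infty$, including in the definition of integrals.

\subsection{The Dual Problem for General $D$}
Call $\pi\in\mathcal P(\Z\times\Z)$ a {\bf plan} if
\[
b(\pi)\coloneqq D(\pi_1)+E_\pi[c]<\infty\qquad\text{and}\qquad\ell(\pi)\coloneqq E_{\pi_2}[\Ls]>-\infty\,.
\]
Let $\epsilon_0$ be the infimum of $b$ over all plans, and let $\mathcal A$ be the set of their first marginals. The dual value is
\begin{align}\label{eq:U}
U_\kappa(\epsilon)\coloneqq\inf_{\lambda>0}\{\lambda\epsilon+G(\lambda+\kappa)\}\,,\qquad
G(\lambda)\coloneqq\sup_{\eta\in\mathcal A}\{E_\eta[\Ls^c_\lambda]-\lambda D(\eta)\}\,.
\end{align}
Under the hypotheses of \cite{BE}, $\epsilon_0=0$ and $U_\kappa$ is the right-hand side of \eqref{eq:BE}; see Lemma \ref{lem:G}.

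The dual value is the best average performance of a finite mixture of plans. These plans may differ both in their weights and in their transport kernels. However, replacing every kernel by the kernel of the averaged plan changes neither the average loss nor the average budget. Only the weights then remain to be merged, and the price of merging them is the constant $\Delta$.

\subsection{Interpreting the Dual Value: One Adversarial Sample per Data Point}\label{sec:one}
Let $D(\eta)=D_f(\eta\|P)$, which equals $E_P[f(d\eta/dP)]$ if $\eta\ll P$ and $\infty$ otherwise, with $f$ convex. Let $\Ls$ be bounded and $c(z,z)=0$. For $\beta\geq0$, which plays the role of $1/\lambda$, define
\[
\phi_\beta(z)\coloneqq\sup_{\tilde z}\{\beta\Ls(\tilde z)-c(z,\tilde z)\}\,,\qquad
\Lambda(\beta)\coloneqq\sup_\eta\{E_\eta[\phi_\beta]-D(\eta)\}\,,\qquad
R(x)\coloneqq\sup_{\beta\geq0}\{\beta x-\Lambda(\beta)\}\,.
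\]
The function $\Lambda$ is convex and $\Lambda(0)=0$. Duality (Theorem \ref{thm:dual}) reads $V(\epsilon)=\inf_{\beta>0}(\epsilon+\Lambda(\beta))/\beta$, so for $\epsilon>0$
\begin{align}\label{eq:inverse}
x\leq V(\epsilon)\iff R(x)\leq\epsilon\,.
\end{align}
Let $R_1(x)$ be the infimum of the budgets of deterministic adversaries with level at least $x$. The {\bf excess budget}
\[
\Ex(x)\coloneqq R_1(x)-R(x)
\]
is the extra radius needed to reach level $x$ without splitting mass.

The following heuristic motivates our estimate. Rounding a split point changes the level by $O(1/n)$. The level can be restored by tilting the weights. As the weights were optimal, the net cost is of second order, about $(n\sigma)^{-2}$, where $\sigma^2$ is the variance of the worst-case loss. This variance may vanish. But as the radius grows, worst-case mass crosses each loss threshold only in the upward direction. Once several points have jumped over a threshold, they provide mass toward which to tilt. So only a few of the jumps over each threshold can be expensive.

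\subsection{Properties of the Duality Gaps}
Under the assumptions given in Section \ref{sec:proofs}, the following hold.
\begin{enumerate}
\item The bounds \eqref{eq:sandwich} are valid (Theorem \ref{thm:dual}), and $\Delta$ is optimal (Theorem \ref{thm:sharp}).
\item For finitely supported $P$, we have $\Delta=0$ exactly when $D$ agrees with its convex envelope along the edges of the envelope's epigraph. For atomless $P$, we have $\Delta=0$ for every $f$-divergence, convex or not (Theorem \ref{thm:Delta}).
\item For $n$ data points, $\Ex=O(1/n)$ uniformly, and the levels with $\Ex>s$ have Lebesgue measure $O(1/(n^2s))$ (Theorem \ref{thm:det}).
\item Outside a set of radii of measure $\tau$, an extra radius $O(1/(n^2\tau))$ lets a deterministic adversary reach the dual value. Moreover, \eqref{eq:headline} holds (Corollary \ref{cor:radius}).
\end{enumerate}

\section{Examples}\label{sec:examples}
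In all three examples $\Z$ is discrete and $c(z,z)=0$. We write $|\cdot|$ for the Lebesgue measure of a subset of $\R$.

\subsection{Sharpness of the Rates}\label{sec:ex1}
Let $\Z=\{z_1,\dots,z_n,*\}$, let $P$ be uniform on the $z_i$, and take $\Ls=1_{\{*\}}$, $c(z,\tilde z)=1_{z\neq\tilde z}$ and $D=KL$. Then $\Lambda(\beta)=(\beta-1)^+$, so $R(x)=x$ on $[0,1]$ and $V(\epsilon)=\min\{\epsilon,1\}$.

A deterministic adversary of level $x'$ that sends $k$ points to $*$ has budget at least $x'+\mathrm{kl}(x'\|k/n)$, where $\mathrm{kl}$ is the binary KL divergence. Fix $j\in\{0,\dots,n-1\}$, $x\in[(j+\frac14)/n,(j+\frac12)/n]$ and $x'\geq x$. If $x'\geq(j+\frac34)/n$, the budget exceeds $x$ by at least $1/(4n)$. Otherwise $\mathrm{kl}(x'\|k/n)$ is smallest at $k=j$ or $k=j+1$, and for both of these $|x'-k/n|\geq1/(4n)$. Taylor's theorem gives $\mathrm{kl}(u\|v)\geq(u-v)^2/(2\max\{u,v\})$. In either case,
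\[
\Ex(x)\geq\frac1{32n(j+1)}\,.
\]
Each of these $n$ intervals of levels has length $1/(4n)$. Hence, for $1/(32n^2)\leq s\leq1/(32n)$,
\begin{align}\label{eq:lower}
\sup_{x<1}\Ex(x)\geq\frac1{32n}\,,\qquad
|\{x<1:\Ex(x)\geq s\}|\geq\frac1{256n^2s}\,,\qquad
\int_0^1\Ex\,dx\geq\frac{\log n}{128n^2}\,.
\end{align}
These match the upper bounds of Theorem \ref{thm:det} and Corollary \ref{cor:radius} up to constants.

If reweighting is forbidden, $V$ is unchanged but $M(\epsilon)=\lfloor n\epsilon\rfloor/n$ on $[0,1]$. The integrated gap is then $1/(2n)$.

\subsection{The Role of the Weights}\label{sec:ex2}
The constant in \eqref{eq:headline} must depend on $K$. Keep $\Z$, $P$ and $D$ as above, with $n\geq3$. Let $\Ls(z_1)=1$, $\Ls(*)=2$, and $\Ls=0$ elsewhere. Let $c(z_1,*)=\bar\beta\coloneqq\log(n-1)$, and let all other moves have infinite cost.

At $\beta=\bar\beta$, both destinations of $z_1$ are optimal, the distribution $p\propto e^{\phi_\beta}P$ gives $z_1$ mass $1/2$, and the subdifferential of $\Lambda$ is $[1/2,1]$. So $R(x)=\bar\beta x-\Lambda(\bar\beta)$ on $[1/2,1]$. A deterministic adversary with level $x'$ and finite budget spends $\bar\beta x'-\Lambda(\bar\beta)+KL(\eta\|p)$, and $\eta(z_1)\in\{x',x'/2\}$. If $x\in[5/8,3/4]$ and $x'\geq x$, then either $x'\geq7/8$ or $|\eta(z_1)-1/2|\geq1/16$. By Pinsker's inequality, $\Ex\geq1/128$ on $[5/8,3/4]$ for every $n\geq 3$.

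\subsection{Losses That Are Unbounded on Both Sides}
The restriction to $\mathcal A$ in \eqref{eq:U} is needed even for convex $D$. Let $\Z=\{0\}\cup\{k,k':k\geq1\}$, $P=\delta_0$ and $\nu=\sum_k2^{-k}\delta_k$. Set $D((1-t)P+t\nu)=t$ for $t\in[0,1]$, and $D=\infty$ otherwise. Let $\Ls(0)=0$, $\Ls(k)=-2^k$, $\Ls(k')=4^k$ and $c(k,k')=2^k$, with all other moves of infinite cost.

Every destination $\tilde z$ of $k$ has $c(k,\tilde z)+\Ls^-(\tilde z)\geq2^k$. Hence $\mathcal A=\{P\}$ and $V=U_0=0$. However, $\Ls^c_\lambda(k)\geq4^k-\lambda2^k$, so the right-hand side of \eqref{eq:BE} is $+\infty$.

\section{Duality Gaps: Rigorous Statements and Proofs}\label{sec:proofs}
Throughout, $\Z$ is Polish, and universally measurable functions are integrated against completed measures. We use the following form of the measurable selection theorem \cite[Propositions 7.47 and 7.49]{BSh}. If $g:\Z\times\Z\to[-\infty,\infty]$ is Borel, then $\sup_{\tilde z}g(\cdot,\tilde z)$ is universally measurable. If $h$ is universally measurable and $h<\sup_{\tilde z}g(\cdot,\tilde z)$ $\eta$-a.e., then there is a Borel map $T$ with $g(z,Tz)>h(z)$ $\eta$-a.e.

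\subsection{The DRO Identity without Convexity}
We first identify the function $G$ in \eqref{eq:U}.

\begin{lemma}\label{lem:G}
Let $\Ls:\Z\to[-\infty,\infty]$ and $c:\Z\times\Z\to[0,\infty]$ be Borel, let $D:\mathcal P(\Z)\to[0,\infty]$ be arbitrary, and let $\lambda>0$.
\begin{enumerate}[(a)]
\item $G(\lambda)=\sup\{\ell(\pi)-\lambda b(\pi):\pi\text{ is a plan}\}$.
\item If $D(P)=0$, $c(z,z)=0$ for all $z$, and $\Ls^-\in L^1(P)$, then $\epsilon_0=0$. If in addition $\Ls$ is bounded on one side, or $D=D_f(\cdot\|P)$ with $f$ convex and finite near $1$, then $\mathcal A$ may be replaced by $\{D<\infty\}$ in \eqref{eq:U}.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\pi$ be a plan and $\eta=\pi_1$. Integrating $\Ls^c_\lambda(z)\geq\Ls(\tilde z)-\lambda c(z,\tilde z)$ gives $E_\eta[\Ls^c_\lambda]\geq\ell(\pi)-\lambda E_\pi[c]>-\infty$. This proves one inequality.

For the other, note that $h_k\coloneqq\min\{\Ls^c_\lambda,k\}-1/k$ is $\eta$-integrable. Select $T$ with $\Ls(Tz)-\lambda c(z,Tz)>h_k(z)$ $\eta$-a.e. The sets $S_N\coloneqq\{z:c(z,Tz)+\Ls^-(Tz)\leq N\}$ increase to a set of full $\eta$-measure. The measure
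\[
\pi^N\coloneqq(\mathrm{id},T)_\#(\eta|_{S_N})+\pi|_{S_N^c\times\Z}
\]
is a plan with first marginal $\eta$, and
\[
\ell(\pi^N)-\lambda E_{\pi^N}[c]\geq\int_{S_N}h_k\,d\eta-\int_{S_N^c\times\Z}\big(\Ls^-(\tilde z)+\lambda c(z,\tilde z)\big)\,d\pi\,.
\]
As $N\to\infty$ and then $k\to\infty$, the right-hand side tends to $E_\eta[\Ls^c_\lambda]$.

(b) The diagonal coupling of $P$ is a plan with $b=0$, so $\epsilon_0=0$. Now let $D(\eta)<\infty$ and $E_\eta[\Ls^c_\lambda]>-\infty$. If $\Ls$ is bounded below, the diagonal coupling shows that $\eta\in\mathcal A$. If $\Ls$ is bounded above, select $T$ with $\Ls(Tz)-\lambda c(z,Tz)>\Ls^c_\lambda(z)-1$ $\eta$-a.e. Then $\Ls^-(Tz)$ and $c(z,Tz)$ are $\eta$-integrable, so again $\eta\in\mathcal A$.

In the $f$-divergence case, subtract a supporting line at $1$ so that $f\geq0$. Write $\eta=wP$, assume $\eta\neq P$, and set
\[
w_k\coloneqq1+(w-1)^+1_{w\leq k}-\theta_k(1-w)^+\,,\qquad
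\theta_k\coloneqq\frac{E_P[(w-1)^+1_{w\leq k}]}{E_P[(w-1)^+]}\,.
\]
These are bounded probability densities that lie between $1$ and $w$ and converge to $w$. Hence $D(w_kP)\leq D(\eta)$ and $w_kP\in\mathcal A$. Since $\Ls^c_\lambda\geq\Ls$, we have $(1+w)(\Ls^c_\lambda)^-\in L^1(P)$. Fatou's lemma gives $\liminf_kE_P[w_k\Ls^c_\lambda]\geq E_\eta[\Ls^c_\lambda]$, which completes the proof.
\end{proof}

\begin{definition}\label{def:Delta}
A {\bf test} consists of:
\begin{enumerate}
\item Borel functions $\gamma:\Z\to[0,\infty]$ and $\psi:\Z\to\R$.
\item A finite convex combination $\bar\eta=\sum_it_i\eta_i$ with $t_i>0$ and $D(\eta_i)+E_{\eta_i}[\gamma+|\psi|]<\infty$.
\item A real number $x<E_{\bar\eta}[\psi]$.
\end{enumerate}
A number $\delta\geq0$ {\bf passes} the test if some $\eta\in\mathcal P(\Z)$ satisfies
\begin{align}\label{eq:test}
E_\eta[\psi]\geq x\qquad\text{and}\qquad D(\eta)+E_\eta[\gamma]\leq\sum_it_iD(\eta_i)+E_{\bar\eta}[\gamma]+\delta\,.
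\end{align}
The {\bf convexity defect} $\Delta$ is the infimum of the $\delta$ that pass every test, with $\inf\emptyset=\infty$.
\end{definition}

\begin{theorem}[Duality]\label{thm:dual}
Assume the following.
\begin{enumerate}
\item $\Ls:\Z\to[-\infty,\infty]$ and $c:\Z\times\Z\to[0,\infty]$ are Borel.
\item $D:\mathcal P(\Z)\to[0,\infty]$ is any function.
\item $\epsilon>\epsilon_0$ and $\kappa\geq0$.
\end{enumerate}
Then $V_\kappa(\epsilon)\leq U_\kappa(\epsilon)$. If $\Delta<\infty$, then also $U_\kappa(\epsilon)\leq V_\kappa(\epsilon+\Delta)+\kappa\Delta$.
\end{theorem}
\begin{remark}
If $D$ is convex, the choice $\eta=\bar\eta$ shows that $\Delta=0$. Together with Lemma \ref{lem:G}(b), this gives \eqref{eq:BE} for Borel costs. For convex $f$-divergences it gives \eqref{eq:BE} without the one-sided bound on the loss.
\end{remark}
\begin{proof}
If $E_Q[\Ls]>-\infty$, then $D^c(Q\|P)$ is the infimum of $b(\pi)$ over plans with $\pi_2=Q$. If also $D^c(Q\|P)\leq\epsilon$, Lemma \ref{lem:G}(a) yields $E_Q[\Ls]-\kappa D^c(Q\|P)\leq\lambda\epsilon+G(\lambda+\kappa)$. Thus $V_\kappa\leq U_\kappa$.

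For $r>\epsilon_0$, let $u(r)$ be the supremum of $\sum_it_i(\ell(\pi^i)-\kappa b(\pi^i))$ over finite families of plans and positive weights with $\sum_i t_i=1$ and $\sum_it_ib(\pi^i)\leq r$. This function is concave and non-decreasing, with values in $(-\infty,\infty]$. It is therefore identically $\infty$, or else finite and continuous. In both cases $u(\epsilon)=\sup_{r<\epsilon}u(r)$.

We claim that $U_\kappa(\epsilon)\leq u(\epsilon)$. We may assume that $u$ is finite, so it has a supergradient $\lambda\geq0$ at $\epsilon$. For any plan $\pi$, letting $r\downarrow b(\pi)$ in $u(r)\leq u(\epsilon)+\lambda(r-\epsilon)$ gives
\[
\ell(\pi)-(\lambda+\kappa)b(\pi)\leq u(\epsilon)-\lambda\epsilon\,.
\]
As $b\geq0$, it follows that $\lambda'\epsilon+G(\lambda'+\kappa)\leq u(\epsilon)+(\lambda'-\lambda)\epsilon$ for all $\lambda'>\lambda$. This proves the claim.

Now fix $r\in(\epsilon_0,\epsilon)$ and $\delta\in(\Delta,\Delta+\epsilon-r)$. Take plans and weights with $\bar b\coloneqq\sum_it_ib(\pi^i)\leq r$, and a real $x<\sum_it_i\ell(\pi^i)$. Disintegrate $\bar\pi\coloneqq\sum_it_i\pi^i$ as $\bar\eta(dz)\pi_z(d\tilde z)$. Choose $k$ so that $\Ls_k\coloneqq\min\{\Ls,k\}$ satisfies $E_{\bar\pi_2}[\Ls_k]>x$. Define
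\[
\gamma(z)\coloneqq\int c(z,\tilde z)\pi_z(d\tilde z)\,,\qquad\psi(z)\coloneqq\int\Ls_k(\tilde z)\pi_z(d\tilde z)
\]
where both integrals are finite, which is the case $\bar\eta$-a.e. Elsewhere set $\gamma=\infty$ and $\psi=0$.

Since $\eta_i\coloneqq\pi^i_1\leq\bar\eta/t_i$, these data form a test. Let $\eta$ satisfy \eqref{eq:test} and put $\pi'\coloneqq\eta(dz)\pi_z(d\tilde z)$. Then $\gamma<\infty$ $\eta$-a.e. Tonelli's theorem, applied to $c$ and to $k-\Ls_k$, gives $b(\pi')\leq\bar b+\delta\leq\epsilon+\Delta$ and $\ell(\pi')\geq x$. Hence
\[
V_\kappa(\epsilon+\Delta)\geq x-\kappa\bar b-\kappa\delta\,.
\]
Taking suprema yields $u(r)\leq V_\kappa(\epsilon+\Delta)+\kappa\delta$. Finally, let $\delta\downarrow\Delta$ and then $r\uparrow\epsilon$.
\end{proof}

\subsection{Optimality and Evaluation of the Convexity Defect}
Next we show that the shift in Theorem \ref{thm:dual} cannot be reduced.

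\begin{theorem}[Converse]\label{thm:sharp}
Suppose that $D(P)=0$, that $D(\eta)<\infty$ implies $\eta\ll P$, and that one of the following holds.
\begin{enumerate}
\item $\Z$ is uncountable.
\item $\Z$ is infinite, $P$ has finite support, and $D$ is LSC.
\end{enumerate}
Then for every $\delta\in[0,\Delta)$ there are a Borel loss, a Borel cost vanishing on the diagonal, and $\epsilon>\epsilon_0$ such that $U_0(\epsilon)>V(\epsilon+\delta)$. In the second case, the loss can be taken bounded and the cost LSC.
\end{theorem}
\begin{proof}
Take $\delta'\in(\delta,\Delta)$ and a test that $\delta'$ fails. Put $\bar b\coloneqq\sum_it_iD(\eta_i)+E_{\bar\eta}[\gamma]$ and $\epsilon\coloneqq\bar b+(\delta'-\delta)/2$.

In the first case, $\Z$ contains uncountably many disjoint Cantor sets, so one of them, $\Z_0$, is $P$-null. By the Borel isomorphism theorem there is a Borel isomorphism $T:\Z\to\Z_0$. Let $\Ls=\psi\circ T^{-1}$ on $\Z_0$ and $\Ls=-\infty$ elsewhere. Let $c(z,z)=0$, $c(z,Tz)=\gamma(z)$ for $z\notin\Z_0$, and $c=\infty$ otherwise.

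The plans are then the measures $(\mathrm{id},T)_\#\eta$ with $b=D(\eta)+E_\eta[\gamma]<\infty$ and $\ell=E_\eta[\psi]>-\infty$. Averaging over the plans given by the $\eta_i$ shows that $\epsilon_0\leq\bar b<\epsilon$ and $G(\lambda)\geq E_{\bar\eta}[\psi]-\lambda\bar b$. Hence $U_0(\epsilon)\geq E_{\bar\eta}[\psi]>x$. Since $\epsilon+\delta<\bar b+\delta'$ and $\delta'$ fails the test, $V(\epsilon+\delta)\leq x$.

In the second case, let $z_1,\dots,z_n$ be the atoms of $P$ and choose $n$ further distinct points $y_j$. Let $\Ls(y_j)=\psi(z_j)$, and $\Ls=-N$ elsewhere. Let $c(z,z)=0$, $c(z_j,y_j)=\gamma(z_j)$, and $c=\infty$ otherwise. This cost is LSC, and $U_0(\epsilon)>x$ as before.

Suppose that $V(\epsilon+\delta)>x$ for every positive integer $N$. Then there are plans $\pi^N$ with $b(\pi^N)\leq\bar b+\delta'$ and $\ell(\pi^N)>x$. The latter bound forces their mass on the diagonal to tend to zero. Along a subsequence, $\pi^N_1\to\eta$ and $\pi^N(z_j,y_j)\to\eta(z_j)$. By lower semicontinuity, $\eta$ satisfies \eqref{eq:test} with $\delta'$, which is a contradiction.
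\end{proof}

\begin{theorem}[Evaluation of $\Delta$]\label{thm:Delta}\
\begin{enumerate}[(a)]
\item Let $D=D_f(\cdot\|P)$, where $f:[0,\infty)\to[0,\infty)$ is Borel with $f(1)=0$, and let $\bar f$ be the largest convex minorant of $f$. If $P$ is atomless, then $\Delta=0$. If $P$ is uniform on $n$ points, then $\Delta\leq3\sup(f-\bar f)/n$.
\item Let $P$ have finite support, and let $D$ be LSC, vanish at $P$, and be infinite off the simplex $\{\eta\ll P\}$. Let $\mathcal H$ be the convex hull of the epigraph of $D$, and $\bar D(\eta)\coloneqq\inf\{r:(\eta,r)\in\mathcal H\}$. Let $\mathcal S$ be the set of $\eta$ for which $(\eta,\bar D(\eta))$ lies in a face of $\mathcal H$ of dimension at most one. Then $\Delta\leq\sup_{\mathcal S}(D-\bar D)$, and
\[
\Delta=0\iff D=\bar D\text{ on }\mathcal S\,.
\]
\end{enumerate}
\end{theorem}
\begin{remark}
For $D$ as in (b) and infinite $\Z$, it follows that \eqref{eq:BE} holds for all losses and costs allowed in \cite{BE} if and only if $D=\bar D$ on $\mathcal S$.

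This condition is strictly weaker than convexity. Let $P$ have at least three atoms, and let $\mathcal S_0$ be the set $\mathcal S$ of the polyhedral function $\|\eta-P\|_1$; it is a finite union of segments. Then $D(\eta)=\|\eta-P\|_1+\mathrm{dist}(\eta,\mathcal S_0)$ has convex envelope $\|\eta-P\|_1$. It is therefore nonconvex, and has $\Delta=0$.
\end{remark}
The proof is given in Appendix \ref{app}.

\subsection{Reaching the Dual Value with Deterministic Adversaries}
We now use the notation of Section \ref{sec:one}. For $\beta_*\in(0,\infty]$, define
\[
x_*\coloneqq\sup_{0\leq\beta_0<\beta_1<\beta_*}\frac{\Lambda(\beta_1)-\Lambda(\beta_0)}{\beta_1-\beta_0}\,.
\]
For $x<x_*$, the supremum defining $R(x)$ is attained at some $\beta<\beta_*$, that is, at a multiplier $\lambda>1/\beta_*$. In particular $R(x)$ is finite. If $c$ is bounded and $\beta_*=\infty$, then $x_*=\sup\Ls$, because $\beta\sup\Ls-\sup c\leq\Lambda(\beta)\leq\beta\sup\Ls$.

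\begin{theorem}[Deterministic Adversaries]\label{thm:det}
Assume the following.
\begin{enumerate}
\item $\Ls$ is Borel and $B\coloneqq\sup\Ls-\inf\Ls\in(0,\infty)$.
\item $c:\Z\times\Z\to[0,\infty]$ is Borel and $c(z,z)=0$ for all $z$.
\item $P\in\mathcal P(\Z)$ and $a\coloneqq\max_zP(\{z\})$.
\item $D=D_f(\cdot\|P)$, where $f$ is continuous on $[0,\infty)$, $f(1)=0$, and $f$ is $C^2$ with $f''>0$ on $(0,\infty)$.
\item $\beta_*\in(0,\infty]$, $K\coloneqq\min\{\sup c,\beta_*B\}$, and $W\geq1$ satisfies $f'(W)\geq f'(1)+K$.
\item $A\coloneqq\sup_{0<t\leq2W}tf''(t)<\infty$ and $m\coloneqq Wa<1/2$.
\end{enumerate}
Then $0\leq\Ex(x)\leq2Am$ for every $x<x_*$, and for every $s>0$
\begin{align}\label{eq:weak}
|\{x<x_*:\Ex(x)>s\}|\leq\frac{144\,ABm^2}{s}\,.
\end{align}
\end{theorem}
\begin{remark}\label{rem:constants}
For KL one can take $W=e^K$ and $A=1$. For the $\alpha$-divergences, $f(t)=(t^\alpha-1)/(\alpha(\alpha-1))$ with $\alpha>1$, one can take $W=(1+(\alpha-1)K)^{1/(\alpha-1)}$ and $A=(2W)^{\alpha-1}$. For $n$ distinct data points, $m=W/n$; for atomless $P$, $m=0$. Unbounded or infinite costs, such as those that forbid changing a label, are covered by taking $\beta_*<\infty$. None of the constants depends on the dimension of $\Z$.
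\end{remark}

The proof needs three facts about optimal weights. Let $a_1,\dots,a_N>0$ sum to one, and put $F(p)\coloneqq\sum_ia_if(p_i/a_i)$ for probability vectors $p$. For $\phi\in\R^N$, let $F^*(\phi)$ be the maximum of $p\cdot\phi-F(p)$. By strict convexity and compactness, the maximizer $p(\phi)$ is unique and continuous in $\phi$.

\begin{lemma}\label{lem:weights}
Let $f$, $W$ and $A$ be as in Theorem \ref{thm:det}, and let $p=p(\phi)$.
\begin{enumerate}[(a)]
\item If $\max_i\phi_i-\min_i\phi_i\leq f'(W)-f'(1)$, then $p_i\leq Wa_i$ for all $i$.
\item Let $\tilde p=p(\tilde\phi)$ and let $H$ be a set of indices. If $\tilde\phi_i-\phi_i\geq\tilde\phi_j-\phi_j$ whenever $i\in H$ and $j\notin H$, then $\tilde p(H)\geq p(H)$.
\item If $p_i\leq Wa_i$ for all $i$, and $p'\leq2p$ is a probability vector, then
\[
F(p')-p'\cdot\phi+F^*(\phi)\leq A\,KL(p'\|p)\,.
\]
\end{enumerate}
\end{lemma}
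\begin{proof}
Write $w_i=p_i/a_i$, and similarly for other vectors, and let $f'(0)\coloneqq f'(0^+)$. Moving mass from $i$ to $j$ cannot increase the objective, so
\begin{align}\label{eq:kkt}
f'(w_i)-f'(w_j)\leq\phi_i-\phi_j\qquad\text{whenever }p_i>0\,.
\end{align}
If $f'(0)=-\infty$, this forces all weights to be positive. The derivatives below are therefore finite.

(a) Apply \eqref{eq:kkt} with an index $j$ for which $w_j\leq1$.

(b) Otherwise there are $i\in H$ and $j\notin H$ with $\tilde w_i<w_i$ and $\tilde w_j>w_j$. Then $p_i>0$ and $\tilde p_j>0$, and \eqref{eq:kkt} gives
\[
f'(w_i)-f'(w_j)\leq\phi_i-\phi_j\leq\tilde\phi_i-\tilde\phi_j\leq f'(\tilde w_i)-f'(\tilde w_j)\,.
\]
This contradicts the strict monotonicity of $f'$.

(c) By \eqref{eq:kkt}, $\phi_i-f'(w_i)$ is constant on the support of $p$, which contains the support of $p'$. The left-hand side therefore equals
\[
\sum_{i:p_i>0}a_i\big[f(w_i')-f(w_i)-f'(w_i)(w_i'-w_i)\big]\,.
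\]
The function $At\log t-f(t)$ is convex on $[0,2W]$, so each bracket is at most $A[w_i'\log(w_i'/w_i)-w_i'+w_i]$. Summing gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:det}]
A deterministic adversary of level at least $x$ satisfies $\beta x-\int c(z,Tz)\eta(dz)\leq E_\eta[\phi_\beta]\leq\Lambda(\beta)+D(\eta)$ for all $\beta\geq0$. Hence $\Ex\geq0$.

For the upper bounds, translate $\Ls$ so that $0\leq\Ls\leq B$. For $\beta<\beta_*$, the oscillation of $\phi_\beta$ is at most $K$. The constants $A$ and $m$ are continuous in $W$ and $a$, so we may enlarge $W$ and $a$ slightly. Thus we assume that $f'(W)>f'(1)+K$ and that every point has $P$-mass strictly less than $a$.

Fix $x'<x_*$, and choose $\beta_0<\beta_1<\beta_*$ whose difference quotient exceeds $x'$. For all small $\delta>0$,
\begin{align}\label{eq:delta}
K+\delta\leq f'(W)-f'(1)\qquad\text{and}\qquad\frac{\Lambda(\beta_1)-\Lambda(\beta_0)-\delta}{\beta_1-\beta_0}>x'\,.
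\end{align}
We will show that $\Ex\leq2Am+\delta$ on $(-\infty,x')$, and that $|\{x<x':\Ex(x)>s+\delta\}|\leq144ABm^2/s$. The theorem then follows by letting $\delta\downarrow0$ and $x'\uparrow x_*$.

\medskip
{\bf Step 1: A finite model.} Put $\theta\coloneqq\delta/(2B+\beta_1+2)$ and take a finite $\theta$-dense subset of $[0,\beta_1]$. For each point $g$ of this set, select a Borel map $T_g$ with
\[
g\Ls(T_gz)-c(z,T_gz)>\phi_g(z)-\theta\qquad P\text{-a.e.}
\]
As $\phi_g\geq0$, this inequality implies $c(z,T_gz)\leq\beta_1B+\theta$. Let $\mathcal T$ consist of these maps and the identity.

Discard a null set so that the inequalities hold everywhere. After discarding a further null set, partition what remains into Borel cells $Z_1,\dots,Z_N$ with two properties. First, $0<a_i\coloneqq P(Z_i)\leq a$. Second, for each $T\in\mathcal T$, the functions $\Ls(Tz)$ and $c(z,Tz)$ oscillate by at most $\theta$ on each cell. The first property can be arranged because $P$ is tight and every point has a neighborhood of mass less than $a$. The second can be arranged because these finitely many functions are bounded.

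Each $T\in\mathcal T$ is an {\bf option} for cell $i$, with loss $\inf_{Z_i}\Ls(Tz)$ and cost $\sup_{Z_i}c(z,Tz)$. Let $\phi_i(\beta)$ be the maximum of $\beta\cdot\text{loss}-\text{cost}$ over the options. The function $\beta\mapsto\phi_\beta(z)$ is $B$-Lipschitz, so comparison with a nearest $g$ gives
\[
\phi_\beta(z)-\delta\leq\phi_i(\beta)\leq\phi_\beta(z)\qquad\text{for }z\in Z_i\,,\ 0\leq\beta\leq\beta_1\,.
\]
Consequently $\Lambda_0(\beta)\coloneqq F^*(\phi(\beta))$ satisfies $\Lambda-\delta\leq\Lambda_0\leq\Lambda$ on $[0,\beta_1]$. The lower bound uses Jensen's inequality on each cell, and the upper bound uses densities that are constant on cells.

A {\bf state} consists of some $\beta\in[0,\beta_1]$ and a maximizing option for every cell. Denote its losses by $\ell_i$, its costs by $c_i$, and its weights by $p=p(\phi(\beta))$. Its level is $p\cdot\ell$. By \eqref{eq:delta} and Lemma \ref{lem:weights}(a), $p_i\leq Wa_i\leq m$.

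Given a state, let $p'\leq2p$ be a probability vector with $p'\cdot\ell=x<x'$. Use the density $p_i'/a_i$ and the chosen option on each $Z_i$. This is a deterministic adversary of level at least $x$. By Lemma \ref{lem:weights}(c), its budget is at most
\[
F(p')+\sum_ip_i'c_i=\beta x+F(p')-p'\cdot\phi(\beta)\leq\beta x-\Lambda_0(\beta)+A\,KL(p'\|p)\,.
\]
Therefore
\begin{align}\label{eq:tilt}
\Ex(x)\leq\delta+A\,KL(p'\|p)\,.
\end{align}

\medskip
{\bf Step 2: A monotone path of states.} The functions $\phi_i$ are convex and piecewise affine. Divide $[0,\beta_1]$ into finitely many closed intervals on which all of them are affine. Traverse these in increasing order, keeping the options fixed on each interval. At a common endpoint, change the options of the cells whose slope changes, one cell at a time, as in the greedy solution of a fractional knapsack problem.

Call each such change a {\bf switch}, and number the switches in order. Switch $k$ raises the loss of one cell, of weight $\omega_k\leq m$, from $u_k$ to $v_k>u_k$, and leaves all weights unchanged. Put $d_k\coloneqq v_k-u_k$. The level jumps across an open interval $I_k$ of length $\omega_kd_k$. Between switches the level is continuous.

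At $\beta=0$ the chosen options have zero cost and $p_i=a_i$. So $\Ex(x)=0$ for $x$ below the initial level. In the final state, $\Lambda_0(\beta_0)\geq\Lambda_0(\beta_1)-(\beta_1-\beta_0)\,p\cdot\ell$, so the final level exceeds $x'$ by \eqref{eq:delta}. If $x<x'$ is the level of a state, then $\Ex(x)\leq\delta$ by \eqref{eq:tilt}. By the intermediate value theorem,
\begin{align}\label{eq:cover}
\{x<x':\Ex(x)>\delta\}\subset\bigcup_kI_k\,.
\end{align}

For $y\in\R$, consider the tail mass $\tau_y\coloneqq p(\{i:\ell_i>y\})$. Between switches, $\phi_i$ has slope $\ell_i$, so $\tau_y$ is non-decreasing by Lemma \ref{lem:weights}(b). A switch cannot decrease it either. Thus:
\begin{align}\label{eq:mono}
\text{$\tau_y$ is non-decreasing along the path, and switch $k$ raises it by $\omega_k$ if $u_k<y<v_k$.}
\end{align}

\medskip
{\bf Step 3: The uniform bound.} Let $x\in I_k$ with $x<x'$. Let $\mu$ be the conditional mean loss of the cells that do not take part in switch $k$. Then $x=(1-\omega_k)\mu+\omega_k\xi$ for some $\xi\in(u_k,v_k)$. Put $\zeta=v_k$ if $\xi\geq\mu$, and $\zeta=u_k$ otherwise. Since $\xi$ lies between $\mu$ and $\zeta$, we have $x=(1-t)\mu+t\zeta$ for some $t\in[0,\omega_k]$.

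Use the state, just before or just after the switch, in which the switching cell has loss $\zeta$. Give that cell weight $t$, and multiply the other weights by $(1-t)/(1-\omega_k)\leq2$. The resulting $p'$ satisfies $p'\cdot\ell=x$ and
\[
KL(p'\|p)=\mathrm{kl}(t\|\omega_k)\leq-\log(1-\omega_k)\leq2m\,.
\]
By \eqref{eq:tilt} and \eqref{eq:cover}, $\Ex\leq2Am+\delta$ on $(-\infty,x')$.

\medskip
{\bf Step 4: Counting the expensive switches.} By Step 3 we may assume $s<2Am$, so that $m<2Am^2/s$. Call switch $k$ {\bf bad} if $I_k$ contains a point $x_k<x'$ with $\Ex(x_k)>s+\delta$, and fix one such point. We distinguish two types of bad switch, and attach to each an interval $J_k$ of loss thresholds:
\begin{align*}
&\text{upper type, if }x_k\leq(u_k+v_k)/2:&&J_k\coloneqq(v_k-d_k/4,\,v_k)\,,\\
&\text{lower type, if }x_k>(u_k+v_k)/2:&&J_k\coloneqq(u_k,\,u_k+d_k/4)\,.
\end{align*}
We claim that, for either type and every $y$,
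\begin{align}\label{eq:overlap}
\Sigma(y)\coloneqq\sum_{k\text{ bad of that type}}\omega_k1_{J_k}(y)\leq\frac{18Am^2}{s}\,.
\end{align}

Assume that $\Sigma(y)>0$. For the upper type, let $k$ be the last switch that contributes to $\Sigma(y)$. Take the state just before it, and let $S\coloneqq\{i:\ell_i>y\}$. By \eqref{eq:mono}, every earlier contributing switch has added its weight to $\tau_y$. For the lower type, let $k$ be the first contributing switch. Take the state just after it, and let $S\coloneqq\{i:\ell_i\leq y\}$. Every later contributing switch will subtract its weight from the non-increasing, nonnegative quantity $1-\tau_y$. In both cases,
\[
q\coloneqq p(S)\geq\Sigma(y)-\omega_k\geq\Sigma(y)-m\,.
\]

Suppose first that $q\geq4m$. Let $x^\circ$ be the level of the chosen state, and let $\mu$ be the mean of $\ell$ under $p(\cdot|S)$. For the upper type, $x^\circ<x_k$ and $\mu>y>x_k+d_k/4$. For the lower type, $x^\circ>x_k$ and $\mu\leq y<x_k-d_k/4$. In both cases $|x_k-x^\circ|\leq\omega_kd_k$. Hence
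\[
t\coloneqq\frac{x_k-x^\circ}{\mu-x^\circ}\in(0,1)\,,\qquad t\leq4m\leq q\,.
\]
The vector $p'\coloneqq(1-t)p+t\,p(\cdot|S)$ therefore satisfies $p'\leq2p$ and $p'\cdot\ell=x_k$. Moreover,
\[
KL(p'\|p)\leq\sum_{i:p_i>0}\frac{(p_i'-p_i)^2}{p_i}=t^2\,\frac{1-q}{q}\leq\frac{16m^2}{q}\,.
\]
Since $\Ex(x_k)>s+\delta$, the bound \eqref{eq:tilt} gives $q<16Am^2/s$. This also holds if $q<4m$, because $4m<8Am^2/s$. Thus $\Sigma(y)\leq q+m\leq18Am^2/s$, which proves \eqref{eq:overlap}.

Finally, $J_k\subset[0,B]$ and $|I_k|=4\omega_k|J_k|$. Integrating \eqref{eq:overlap} over $[0,B]$ and adding the two types gives
\[
\sum_{k\text{ bad}}|I_k|\leq2\cdot4\cdot B\cdot\frac{18Am^2}{s}=\frac{144ABm^2}{s}\,.
\]
By \eqref{eq:cover}, these intervals cover $\{x<x':\Ex(x)>s+\delta\}$.
\end{proof}

It remains to express the result in terms of the neighborhood size.

\begin{corollary}\label{cor:radius}
Under the assumptions of Theorem \ref{thm:det}, the following hold.
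\begin{enumerate}[(a)]
\item If $\beta_*<\infty$, then for every $s>0$
\[
|\{\epsilon>0:M(\epsilon+s)<V(\epsilon)<x_*\}|\leq\frac{144\,\beta_*ABm^2}{s}\,.
\]
\item If $c$ is bounded and $\beta_*=\infty$, then
\[
\int_0^\infty(V-M)\,d\epsilon=\int_{\inf\Ls}^{\sup\Ls}\Ex\,dx\leq144\,ABm^2\Big(1+\log\frac1m\Big)\,,
\]
where the right-hand side is read as $0$ if $m=0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) The function $R$ is $\beta_*$-Lipschitz on $(-\infty,x_*)$. If $x=V(\epsilon)<x_*$, then \eqref{eq:inverse} and continuity give $R(x)=\epsilon$. If also $M(\epsilon+s)<x$, then $R_1(x)\geq\epsilon+s$, so $\Ex(x)\geq s$. The set in question thus lies in the image of $\{x<x_*:\Ex(x)\geq s\}$ under $R$. Apply \eqref{eq:weak} with thresholds increasing to $s$.

(b) By \eqref{eq:inverse} and the definitions, $M(\epsilon)<x<V(\epsilon)$ implies $R(x)\leq\epsilon\leq R_1(x)$. Conversely, $R(x)<\epsilon<R_1(x)$ implies $M(\epsilon)\leq x\leq V(\epsilon)$. All four functions are monotone, hence measurable, so Tonelli's theorem gives the equality. If $m=0$, then $\Ex=0$. Otherwise Theorem \ref{thm:det} gives
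\[
\int_{\inf\Ls}^{\sup\Ls}\Ex\,dx\leq2Am^2B+\int_{2Am^2}^{2Am}\frac{144ABm^2}{s}\,ds=ABm^2\Big(2+144\log\frac1m\Big)\,.\qedhere
\]
\end{proof}
With the constants of Remark \ref{rem:constants}, part (b) gives \eqref{eq:headline}.

\section{Conclusions}
The DRO identity of Birrell and Ebrahimi extends to arbitrary divergences and Borel losses and costs, up to a shift of the radius by the convexity defect, and for information divergences this shift is optimal. For the KL and $\alpha$-divergences with bounded loss and cost, one weighted adversarial sample per data point realizes the dual value with an integrated error of order $n^{-2}\log n$. The corresponding order without reweighting is $n^{-1}$.

The second-order estimate is an existence result for a fixed bounded loss. It does not address the cost of solving the inner maximization, and its exceptional radii may depend on the loss. Extending it to unbounded losses, and to divergences that can create mass outside the support of $P$, remains open.

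\appendix
\section{Additional Proofs}\label{app}

\subsection{Nonconvex $f$-Divergences}
\begin{proof}[Proof of Theorem \ref{thm:Delta}(a)]
Fix a test and write $\eta_i=w_iP$. We use the convention $0\cdot\infty=0$.

Let $P$ be atomless. By Lyapunov's convexity theorem, for any integrable $g:\Z\to\R^d$ there is a Borel partition $(S_i)$ with $\int_{S_i}g\,dP=t_i\int g\,dP$. Apply this to the vector of all the functions $w_i$, $f(w_i)$, $w_i\gamma$ and $w_i\psi$. The density $\sum_i1_{S_i}w_i$ then satisfies \eqref{eq:test} with $\delta=0$.

Now let $P$ be uniform on $z_1,\dots,z_n$, and put
\[
S_j\coloneqq\big\{n^{-1}\big(w,\,w\psi(z_j),\,f(w)+w\gamma(z_j)\big):w\geq0,\ w\gamma(z_j)<\infty\big\}\subset\R^3\,.
\]
The point $v\coloneqq(1,E_{\bar\eta}[\psi],\sum_it_iD(\eta_i)+E_{\bar\eta}[\gamma])$ belongs to $\sum_j\mathrm{conv}\,S_j$. By the Shapley--Folkman lemma (see \cite{AE}), $v=\sum_jv_j$ with $v_j\in\mathrm{conv}\,S_j$ for all $j$, and $v_j\in S_j$ for all but at most three $j$.

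Let $\eta(z_j)$ be the first coordinate of $v_j$. Then $\eta$ is a probability measure with $E_\eta[\psi]=E_{\bar\eta}[\psi]$. The third coordinate of $v_j$ equals $n^{-1}f(n\eta(z_j))+\eta(z_j)\gamma(z_j)$ if $v_j\in S_j$. For every $j$, it is at least the same expression with $\bar f$ in place of $f$. Hence \eqref{eq:test} holds with $\delta=3\sup(f-\bar f)/n$.
\end{proof}

\subsection{The Edge Criterion}
\begin{proof}[Proof of Theorem \ref{thm:Delta}(b)]
We identify measures and functions on the support of $P$ with vectors. Since $D$ is nonnegative and LSC on a compact simplex, Carath\'eodory's theorem and passage to subsequences show that $\mathcal H$ is closed. It is therefore the epigraph of $\bar D$.

Fix a test. Let $\mathcal H'$ be the face of $\mathcal H$ on which $E_\eta[\gamma]<\infty$. Minimize $r+E_\eta[\gamma]$ over the slice $\{(\eta,r)\in\mathcal H':\psi\cdot\eta=\psi\cdot\bar\eta\}$, which contains $(\bar\eta,\sum_it_iD(\eta_i))$. The minimizers form a nonempty compact face of the slice, so one of them, $v=(\eta,\bar D(\eta))$, is extreme in the slice.

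We now use an observation that goes back to Dubins \cite{Dub}. The smallest face of $\mathcal H$ containing $v$ lies in $\mathcal H'$ and has $v$ in its relative interior. If its dimension were at least two, it would meet the slice in a set containing a segment with midpoint $v$. Hence $\eta\in\mathcal S$, and $\eta$ satisfies \eqref{eq:test} with $\delta=\sup_{\mathcal S}(D-\bar D)$. This proves the upper bound and one implication.

Conversely, suppose that $D(\eta)>\bar D(\eta)$ for some $\eta\in\mathcal S$, and put $v=(\eta,\bar D(\eta))$. Extreme points of $\mathcal H$ belong to the epigraph of $D$, so $v$ is in the relative interior of a one-dimensional face. This face is not vertical, because $v$ is the lowest point of $\mathcal H$ above $\eta$. Choose $\psi$ so that $\psi\cdot\eta'$ is not constant on the face, and put $x_0\coloneqq\psi\cdot\eta$. Then $v$ is an extreme point of
\[
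\mathcal H_0\coloneqq\{(\eta',r)\in\mathcal H:\psi\cdot\eta'=x_0\}\,.
\]

By Straszewicz's theorem \cite[Theorem 18.6]{Roc}, every extreme point of a closed convex set is a limit of exposed points. As $D$ is LSC, $\mathcal H_0$ therefore has an exposed point $(\eta_*,r_*)$ with $D(\eta_*)>r_*$. The set $\mathcal H_0$ is closed under increasing $r$. Hence the exposing functional can be normalized so that $(\eta_*,r_*)$ is the unique minimizer of $r+g\cdot\eta'$ on $\mathcal H_0$, for some vector $g$. Put
\[
h_0\coloneqq r_*+g\cdot\eta_*\,,\qquad h(y)\coloneqq\inf\{D(\eta')+g\cdot\eta':\psi\cdot\eta'=y\}\,.
\]
By compactness, $h$ is LSC and bounded below, and the infimum is attained when finite. Uniqueness of the minimizer and $D(\eta_*)>r_*$ then give $h(x_0)>h_0$.

Choose $\delta,\theta>0$ with $h>h_0+2\delta$ on $[x_0-\theta,x_0+\theta]$. Then choose $\mu\geq\delta/\theta$ with $\inf h+\mu\theta>h_0+\delta$. It follows that
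\begin{align}\label{eq:fail}
h(y)+\mu(y-x_0)>h_0+\delta\qquad\text{for all }y\geq x_0-\delta/\mu\,.
\end{align}
Write $\eta_*=\sum_it_i\eta_i$ with $\sum_it_iD(\eta_i)\leq r_*$. Let $\gamma$ be $g+\mu\psi$ plus a constant that makes it nonnegative, and let $x=x_0-\delta/\mu$. By \eqref{eq:fail}, $\delta$ fails this test. Hence $\Delta\geq\delta>0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AE} J.-P. Aubin and I. Ekeland, \emph{Estimates of the duality gap in nonconvex optimization}, Math. Oper. Res., 1 (1976), pp. 225--245.
\bibitem{BSh} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete-Time Case}, Academic Press, 1978.
\bibitem{BE} J. Birrell and R. Ebrahimi, \emph{Optimal transport regularized divergences: Application to adversarial robustness}, arXiv:2309.03791.
\bibitem{BS} J. Birrell and X. Shen, \emph{Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences}, arXiv:2603.27871.
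\bibitem{BKLT} J. Blanchet, D. Kuhn, J. Li, and B. Ta\c{s}kesen, \emph{Unifying distributionally robust optimization via optimal transport theory}, arXiv:2308.05414.
\bibitem{BM} J. Blanchet and K. Murthy, \emph{Quantifying distributional model risk via optimal transport}, Math. Oper. Res., 44 (2019), pp. 565--600.
\bibitem{Bon} J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan, \emph{Large-scale nonconvex optimization: Randomization, gap estimation, and numerical resolution}, SIAM J. Optim., 33 (2023).
\bibitem{CFS} G. Chen, S. Fattahi, and S. Shafiee, \emph{Oracle-based distributionally robust optimization under optimal transport ambiguity sets}, arXiv:2608.03075.
\bibitem{CR} L. L. Chen and J. Roth, \emph{Repair-based duality for distributionally robust optimization via conditional-moment optimal transport}, arXiv:2603.20503.
\bibitem{DX} S. S. Dey and J. Xu, \emph{Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley--Folkman perspective}, arXiv:2601.19003.
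\bibitem{Dub} L. E. Dubins, \emph{On extreme points of convex sets}, J. Math. Anal. Appl., 5 (1962), pp. 237--244.
\bibitem{GK} R. Gao and A. J. Kleywegt, \emph{Distributionally robust stochastic optimization with Wasserstein distance}, Math. Oper. Res., 48 (2023); arXiv:1604.02199.
\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{Wang} M. Wang, \emph{Vanishing price of decentralization in large coordinative nonconvex optimization}, SIAM J. Optim., 27 (2017).
\bibitem{YL} H. M. Yam and C. P. Lau, \emph{Move and reweight: Robust accuracy under joint distribution shifts reduces to margins}, arXiv:2612.05369.
\bibitem{ZYG} L. Zhang, J. Yang, and R. Gao, \emph{A short and general duality proof for Wasserstein distributionally robust optimization}, arXiv:2205.00362.
\end{thebibliography}

\end{document}
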